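\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Time-Inconsistent Stochastic Differential Games with a Scalar State and Convex, Asymptotically Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a time-inconsistent game in which $N$ players control the drift and the diffusion of one scalar linear equation with smooth deterministic coefficients. The controls are unconstrained and have positive definite quadratic costs. The state costs are smooth and convex, and each objective also contains a smooth nonlinear function of the current state and the expected terminal state. We assume that these terms are asymptotically quadratic, that the players cannot cancel the noise, and that the Riccati system of the limiting linear-quadratic game is solvable. We prove that there is then exactly one square-integrable open-loop equilibrium. Neither the horizon nor the nonlinearity has to be small, and we verify the Riccati condition on every horizon for two classes of games. Uniqueness rests on a rigidity property of monotone curves. This property can fail if the costs are only uniformly convex: we give a two-player game, without exogenous noise in the state, that has a continuum of equilibria.
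\end{abstract}

\section{Introduction}

A plan that is best today need not be best tomorrow if the objective contains a variance or depends on the current state. Since Strotz \cite{Str}, the usual response has been to seek an equilibrium among the successive selves of the decision maker. Continuous-time versions of this idea were developed by Ekeland and Lazrak \cite{EL}, Basak and Chabakauri \cite{BC}, and Bj\"ork, Murgoci and Zhou \cite{BMZ}, among others. Hu, Jin and Zhou \cite{HJZ,HJZ2} introduced open-loop equilibria for linear-quadratic (LQ) control and characterized them by forward-backward stochastic differential equations (FBSDEs). Djehiche and Huang \cite{DH} gave a characterization for nonlinear problems.

Zhou and Zong \cite{ZZ} carried the open-loop notion over to two players who steer a common state. For a scalar state and deterministic coefficients, they reduced the LQ game to a Riccati system. They showed that a solution of this system gives the only equilibrium, and they gave conditions for its solvability. Related LQ and mean-variance games are treated in \cite{SY,MY,HS}. For nonlinear time-inconsistent games, Lei and Pun \cite{LP} study feedback equilibria through nonlocal parabolic systems. Possama\"i and Rossato \cite{PR} characterize equilibria by backward equations when only the drift is controlled.

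For a nonlinear game with controlled diffusion, the open-loop equilibrium system lies outside the standard theory of FBSDEs. The martingale integrands of the backward equations enter the forward diffusion. This excludes the result of Delarue \cite{Del}, and it defeats the contraction argument even on a short horizon. The backward equation is vector valued, so the scalar theory of \cite{MWZZ} does not apply. The players have different costs, so the monotonicity condition of \cite{PW} generally fails. We know of no earlier existence and uniqueness theorem for such games that avoids smallness and monotonicity conditions.

In this paper we show that the Riccati system of \cite{ZZ} governs a large class of nonlinear games. We keep the scalar linear dynamics, with smooth deterministic coefficients, and positive definite quadratic control costs. We allow any number of players, smooth convex state costs, and smooth nonlinear time-inconsistent terms. We assume that the marginal costs become affine rapidly at infinity, that the noise cannot be cancelled, and that the Riccati system of the limiting LQ game is solvable. Under these assumptions the game has exactly one equilibrium among all square-integrable strategies (Theorem \ref{th:main}). The departure from the LQ case may be arbitrarily large. Proposition \ref{pr:ric} verifies the Riccati assumption on every horizon for two classes of games. One has arbitrary linear dynamics, and the other includes mean-variance investors who share an account. We do not treat random coefficients, vector states or singular control weights.

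Existence follows the four step scheme of Ma, Protter and Yong \cite{MPY}. The key observation is that the equilibrium controls grow at most like the square root of the gradient of the decoupling field. Kruzhkov's doubling of variables \cite{Kru} then gives a gradient bound for the whole system.

Uniqueness is more delicate, because it does not follow from the existence of a smooth decoupling field. The difference between an arbitrary adjoint process and the field solves a quadratic system of backward equations. Such a system is easy to handle only when its solution is uniformly small, as in \cite{Tev}. We obtain this smallness from a rigidity lemma for monotone curves (Lemma \ref{lm:rigid}). Its proof tests the process against functions that are convex in the permitted directions. This device goes back to Burkholder \cite{Bur} and Aumann and Hart \cite{AH}, and it is also used for rank-one convex hulls \cite{Sve,Kir}. The difficulty is real: Theorem \ref{th:ex} gives a two-player game with smooth uniformly convex costs, a smooth decoupling field, and a continuum of equilibria. In that game the costs are not asymptotically quadratic and the state has no exogenous noise.

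Section 2 describes the game. Section 3 characterizes its equilibria. Section 4 proves uniqueness and then existence. Section 5 contains the examples.

\section{Problem setting}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\jb{x}=(1+x^2)^{1/2}$. The space of square-integrable progressively measurable processes is $L^2_{\mathcal F}(0,T;\R^l)$. The letter $c$ denotes a constant that may change from line to line. Sums over players run from $1$ to $N$ unless stated otherwise.

Player $i$ chooses $u_i\in L^2_{\mathcal F}(0,T;\R^l)$. The scalar state satisfies
\begin{equation}\label{state}
dX_s=\Big(AX_s+\sum_iB_i\cdot u_{i,s}+b\Big)ds+\Big(CX_s+\sum_iD_iu_{i,s}+\sigma\Big)\cdot dW_s,\qquad X_0=x_0 .
\end{equation}
At time $t$, player $i$ wishes to minimize
\begin{equation}\label{cost}
J_i(t,X_t;u)=\E_t\Big[\int_t^T\Big(f_i(s,X_s)+\tfrac12R_iu_{i,s}\cdot u_{i,s}\Big)ds+g_i(X_T)\Big]-F_i\big(X_t,\E_t[X_T]\big).
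\end{equation}

The following standing assumptions hold throughout. The coefficients $A,b\in\R$, $B_i\in\R^l$, $C,\sigma\in\R^d$, $D_i\in\R^{d\times l}$ and $R_i=R_i^\top\succ0$ are smooth deterministic functions on $[0,T]$. The functions $f_i,g_i,F_i$ are smooth, and $f_i(t,\cdot)$ and $g_i$ are convex. The derivatives $\partial_{xx}f_i$, $g_i''$ and $\nabla\partial_yF_i$ are bounded, where $F_i=F_i(x,y)$. No convexity or concavity is required of $F_i$.

Given $u=(u_1,\dots,u_N)$, a time $t<T$ and $\nu\in L^2(\mathcal F_t;\R^l)$, let $u^{i,t,\epsilon,\nu}$ be obtained from $u$ by adding $\nu{\bf 1}_{[t,t+\epsilon)}$ to $u_i$.

\begin{definition}
A profile $u\in L^2_{\mathcal F}(0,T;\R^l)^N$ with state $X$ is an equilibrium if, for all $i$, $t$ and $\nu$ and along every deterministic sequence $\epsilon\downarrow0$,
\[
\liminf_{\epsilon\downarrow0}\frac{J_i(t,X_t;u^{i,t,\epsilon,\nu})-J_i(t,X_t;u)}{\epsilon}\ge0\quad\text{a.s.}
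\]
\end{definition}

This is the definition of \cite{ZZ}, with the lower limit used in \cite{HJZ2}. Our first two hypotheses are as follows.

\medskip\noindent
{\bf (H1)} \emph{Asymptotically quadratic costs.} There are smooth functions $Q_i(t)\ge0$ and constants $G_i\ge0$ and $h_i,\lambda_i\in\R$ such that
\[
\tilde f_i=\partial_xf_i-Q_ix,\qquad \tilde g_i=g_i'-G_ix,\qquad \tilde F_i=\partial_yF_i-h_iy-\lambda_ix
\]
are bounded together with all their derivatives. Moreover, for every $n$,
\[
|\partial_x\tilde f_i|+|\tilde g_i'|\le c_n\jb{x}^{-n},\qquad |\nabla\tilde F_i|\le c_n\big(\jb{x}^{-n}+\jb{y}^{-n}\big).
\]

\noindent
{\bf (H2)} \emph{Nondegenerate noise.} There is $\delta>0$ such that $|Cx+\sum_iD_iu_i+\sigma|\ge\delta$ for all $t,x,u_1,\dots,u_N$.

\medskip\noindent
{\bf Remark.} The costs in \cite{ZZ} have $\tilde f_i=\tilde g_i=0$ and constant $\tilde F_i$. Hypothesis (H1) places no restriction on the costs in a bounded region. It also allows smoothed shortfall penalties of any size, such as $g_i(x)=\frac12G_ix^2+c_i\log(1+e^{x_i-x})$ with $c_i\ge0$. Hypothesis (H2) holds if one component of $W$ enters \eqref{state} only through a nowhere vanishing entry of $\sigma$.

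\section{Necessary and sufficient conditions}

Put $\psi_t=\exp\int_t^TA_s\,ds$. We treat $\E_t[X_T]$ as an extra adjoint process with index $0$. To this end set
\[
A_0=0,\quad C_0=0,\quad f_0=0,\quad g_0(x)=\tfrac12x^2,\qquad A_i=A,\quad C_i=C\quad(i\ge1).
\]
Accordingly $Q_0=0$, $G_0=1$ and $\tilde f_0=\tilde g_0=0$. Given a profile $u$ with state $X$, let $(p_i,k_i)$, $0\le i\le N$, be the square-integrable solution of
\begin{equation}\label{adj}
dp_i=-\big[A_ip_i+C_i\cdot k_i+\partial_xf_i(t,X)\big]dt+k_i\cdot dW,\qquad p_{i,T}=g_i'(X_T).
\end{equation}
Thus $p_{0,t}=\E_t[X_T]$. For $i\ge1$ define
\begin{equation}\label{U}
U_i(t,x,p,k)=-R_i^{-1}\big\{B_i\,[p_i-\psi\,\partial_yF_i(x,p_0)]+D_i^\top k_i\big\}.
\end{equation}
The next result is a version of those in \cite{HJZ2,DH,ZZ}. It uses only the standing assumptions.

\begin{proposition}\label{pr:char}
A profile $u$ is an equilibrium if and only if $u_{i,t}=U_i(t,X_t,p_t,k_t)$ holds $dt\times d\mathbb P$-a.e.\ for $1\le i\le N$.
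\end{proposition}

\begin{proof}
Put $\Lambda_i=R_i(u_i-U_i(\cdot,X,p,k))$ and $\chi_s=\partial_yF_i(X_s,p_{0,s})$. Let $Y$ be the change in the state caused by the spike. It solves a linear equation, and
\[
\E_t\sup_s|Y_s|^2\le c\epsilon|\nu|^2,\qquad \E_t[Y_T]=\int_t^{t+\epsilon}\psi_sB_i\cdot\nu\,ds .
\]
It\^o's formula for $p_iY$ gives
\[
\E_t\Big[\int_t^T\partial_xf_i(s,X_s)Y_s\,ds+g_i'(X_T)Y_T\Big]=\E_t\int_t^{t+\epsilon}(B_ip_i+D_i^\top k_i)\cdot\nu\,ds .
\]
Hence, by Taylor's formula,
\[
J_i(t,X_t;u^{i,t,\epsilon,\nu})-J_i(t,X_t;u)=\E_t\int_t^{t+\epsilon}\big[\Lambda_{i,s}+\psi_s(\chi_s-\chi_t)B_i\big]\cdot\nu\,ds+r_\epsilon+O(\epsilon^2|\nu|^2).
\]
Here $r_\epsilon$ is the remainder from the convex terms, so $0\le r_\epsilon\le c\epsilon|\nu|^2$. The process $\chi$ is continuous and has a square-integrable supremum. Its contribution is therefore $o(\epsilon)$ a.s. This proves sufficiency.

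Conversely, let $u$ be an equilibrium. For a.e.\ $t$ we have $\epsilon^{-1}\E_t\int_t^{t+\epsilon}\Lambda_{i,s}ds\to\Lambda_{i,t}$ in $L^2$, by Lebesgue's theorem for $L^2(\Omega)$-valued functions. The convergence is a.s.\ along a subsequence. Thus $\Lambda_{i,t}\cdot\nu+c|\nu|^2\ge0$ a.s.\ for all $\nu\in\mathbb Q^l$, which forces $\Lambda_{i,t}=0$.
\end{proof}

Put $S_i=D_iR_i^{-1}D_i^\top\succeq0$ and $\beta_i=D_iR_i^{-1}B_i$. When $u_i=U_i$, the drift and the diffusion in \eqref{state} are
\begin{equation}\label{musig}
\mu=\mu_\circ(t,x,p)-\sum_i\beta_i\cdot k_i,\qquad \Sigma=\Sigma_\circ(t,x,p)-\sum_iS_ik_i .
\end{equation}
Here $\mu_\circ$ and $\Sigma_\circ$ are the values at $k=0$. They are uniformly Lipschitz in $(x,p)$. Call $m\in\R^{N+1}$ \emph{admissible} if $m_1,\dots,m_N\ge0$. For every admissible $m$,
\begin{equation}\label{key}
\cS(m)\Sigma=\Sigma_\circ-\sum_iS_i(k_i-m_i\Sigma),\qquad\text{where}\quad \cS(m)=I+\sum_im_iS_i\succeq I .
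\end{equation}
We shall use this identity repeatedly.

\section{Existence and uniqueness of the equilibrium}

For an admissible $M=(M_0,\dots,M_N)$ and $i\ge1$, define
\begin{align*}
\pi_i&=M_i-\psi(h_iM_0+\lambda_i), &\Theta&=\cS(M)^{-1}\Big(C-\sum_j\pi_j\beta_j\Big),\\
\alpha_i&=-R_i^{-1}(\pi_iB_i+M_iD_i^\top\Theta), &\kappa&=A+\sum_jB_j\cdot\alpha_j .
\end{align*}
Then $\Theta=C+\sum_jD_j\alpha_j$. Our last hypothesis concerns only the limiting LQ game.

\medskip\noindent
{\bf (H3)} The Riccati system
\begin{equation}\label{ric}
\dot M_i+(A_i+\kappa+C_i\cdot\Theta)M_i+Q_i=0,\qquad M_i(T)=G_i,\qquad 0\le i\le N,
\end{equation}
has a solution on $[0,T]$.

\medskipBy variation of constants, a solution satisfies $M_0>0$ and $M_i\ge0$. For two players, \eqref{ric} is the system in \cite[Section 4]{ZZ}. The unknowns $N_i$ and $\Gamma_i$ there are $\psi h_iM_0$ and $\psi\lambda_i$.

\subsection{The decoupling field and the uniqueness of the equilibrium}

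In place of the affine ansatz of \cite{ZZ}, we look for $p_t=\theta(t,X_t)$ with $m=\theta_x$ admissible. Then $k_i=m_i\Sigma$, and \eqref{musig}--\eqref{key} give
\begin{equation}\label{fb}
\Sigma^\theta=\cS(m)^{-1}\Sigma_\circ(t,x,\theta),\qquad \mu^\theta=\mu_\circ(t,x,\theta)-\sum_jm_j\beta_j\cdot\Sigma^\theta .
\end{equation}
Comparing drifts in \eqref{adj} leads to the system
\begin{equation}\label{pde}
\partial_t\theta_i+\tfrac12|\Sigma^\theta|^2\partial_{xx}\theta_i+(\mu^\theta+C_i\cdot\Sigma^\theta)\partial_x\theta_i+A_i\theta_i+\partial_xf_i=0,\qquad \theta_i(T,\cdot)=g_i',
\end{equation}
for $0\le i\le N$. We call a solution $\theta\in C^{1,2}([0,T]\times\R;\R^{N+1})$ \emph{regular} if $\theta_x$ is admissible and $v=\theta-Mx$ satisfies
\begin{equation}\label{reg}
|v|+\jb{x}^2\big(|v_x|+|v_{xx}|\big)\le c .
\end{equation}

\begin{lemma}\label{lm:alg}
Assume (H1) and (H3). Given $(t,x,p,k)$, define $\mu,\Sigma$ by \eqref{musig}, and put $P=p-Mx$ and $Z_i=k_i-M_i\Sigma$. Then $\Sigma-\Theta x$, $U_i-\alpha_ix$ and $\mu-\kappa x$ are linear functions of
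\[
P,\qquad (D_j^\top Z_j)_{j\ge1},\qquad (\tilde F_j(x,p_0))_{j\ge1},\qquad b,\qquad\sigma,
\]
with coefficients that are smooth functions of $t$ alone.
\end{lemma}

\begin{proof}
Put $\eta_i=P_i-\psi(h_iP_0+\tilde F_i)$. By \eqref{key} with $m=M$, and by \eqref{U},
\begin{align*}
\cS(M)(\Sigma-\Theta x)&=\sigma-\sum_j(\eta_j\beta_j+S_jZ_j),\\
U_i-\alpha_ix&=-R_i^{-1}\big\{\eta_iB_i+D_i^\top[Z_i+M_i(\Sigma-\Theta x)]\big\}.
\end{align*}
Finally, $\mu-\kappa x=b+\sum_jB_j\cdot(U_j-\alpha_jx)$.
\end{proof}

Write $w=v_x$ and $a=\frac12|\Sigma^\theta|^2$. By \eqref{ric}, the system \eqref{pde} is equivalent to
\begin{equation}\label{veq}
v_t+av_{xx}+\cN=0,\qquad v(T,\cdot)=\tilde g,
\end{equation}
where
\[
\cN_i=(\mu^\theta+C_i\cdot\Sigma^\theta)w_i+M_i\big[\mu^\theta-\kappa x+C_i\cdot(\Sigma^\theta-\Theta x)\big]+A_iv_i+\tilde f_i .
\]
In particular, Lemma \ref{lm:alg} shows that $v_t$ is bounded for a regular solution.

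We now give the geometric part of the uniqueness proof. Fix matrices $S_1,\dots,S_N\succeq0$. Points of $\R\times\R^{N+1}$ are written $\xi=(x,p)$. Let $\cC$ be the space of $(N+2)\times d$ matrices $V$, with rows $\Sigma,k_0,\dots,k_N$, such that
\[
\Sigma+\sum_iS_ik_i=0 .
\]
A function $\Phi$ is \emph{$\cC$-convex at $\xi$} if it is $C^2$ near $\xi$ and
\[
D^2\Phi[V]:=\operatorname{tr}\big(V^\top D^2\Phi(\xi)V\big)>0\qquad\text{for all }V\in\cC\setminus\{0\}.
\]

\begin{lemma}[Rigidity of monotone curves]\label{lm:rigid}
Let $\phi\in C^2(\R;\R^{N+1})$ have admissible derivative, and let $\Gamma$ be its graph. Suppose that $\phi(x)-Mx$, $\jb{x}(\phi'(x)-M)$ and $\phi''$ are bounded for some admissible vector $M$. Let $\cK$ be a closed set on which $p-Mx$ is bounded. Assume:
\begin{quote}
{\rm (MP)} If $\xi\in\cK\setminus\Gamma$ and $\Phi$ is $\cC$-convex at $\xi$, then $\xi$ is not a local maximum point of $\Phi|_{\cK}$.
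\end{quote}
Then $\cK\subset\Gamma$.
\end{lemma}

\begin{proof}
Put $L=1+\sum_i\|S_i\|^2$. By \eqref{key} with $\Sigma_\circ=0$, for every admissible $m$ we have
\begin{equation}\label{cone}
L\sum_{i=0}^N|k_i-m_i\Sigma|^2>|\Sigma|^2\qquad\text{on }\cC\setminus\{0\}.
\end{equation}
Let $\cK'$ be the closure of $\cK\setminus\Gamma$, and suppose that it is not empty.

\emph{Step 1: $\cK'$ is compact.} By considering separately $|x-x_1|\le\jb{x_1}/2$ and $|x-x_1|>\jb{x_1}/2$, we find
\begin{equation}\label{flat}
|\phi(x)-\phi(x_1)-M(x-x_1)|\le c\,\frac{|x-x_1|}{\jb{x_1}}\qquad\text{for all }x,x_1 .
\end{equation}
So if $|x_1|$ is large enough, the function
\[
\Phi(x,p)=L\,|p-\phi(x_1)-M(x-x_1)|^2-(x-x_1)^2
\]
is nonpositive on $\Gamma$. It is $\cC$-convex everywhere by \eqref{cone}, and it tends to $-\infty$ at infinity in $\cK$. By (MP), $\Phi\le0$ on $\cK$. Taking $x=x_1$ shows that $\cK\cap\{x=x_1\}\subset\Gamma$. Hence $\cK'$ is bounded.

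\emph{Step 2: a projective chart.} The sets $\cK$ and $\cK'$ agree near any point outside $\Gamma$. By (MP), the sum of a linear function and $\epsilon|\xi|^2$ therefore attains its maximum over $\cK'$ on $\Gamma$. Letting $\epsilon\downarrow0$, we conclude that $\cK'$ lies in the convex hull of the nonempty compact set $\cK'\cap\Gamma$.

Let $\xi^*=(x^*,\phi(x^*))$ be the point of $\cK'\cap\Gamma$ with the largest $x$-coordinate. For $x<x^*$ introduce the coordinates
\[
y=x^*-x,\qquad \rho=\frac{\phi(x^*)-p}{y}.
\]
On $\Gamma$ we have $\rho=\hat\rho(y):=\int_0^1\phi'(x^*-sy)\,ds$. The function $\hat\rho$ is admissible, bounded and Lipschitz. By the convex hull property, $y>0$ on $\cK'\setminus\{\xi^*\}$, and $\rho$ is admissible and bounded there.

\emph{Step 3: $\cK'$ is contained in $\Gamma$ near $\xi^*$.} For $y_1>0$ put
\[
\Phi=Ly\,|\rho-\hat\rho(y_1)|^2-\Big(y\log\frac y{y_1}-y+y_1\Big),\qquad \Phi(\xi^*)=-y_1 .
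\]
This function is continuous on $\cK'$. Differentiating twice in the original variables $(x,p)$ gives
\[
D^2\Phi[V]=\frac1y\Big(2L\sum_{i=0}^N|k_i-\rho_i\Sigma|^2-|\Sigma|^2\Big).
\]
By \eqref{cone}, $\Phi$ is $\cC$-convex at every point of $\cK'\setminus\{\xi^*\}$.

At a point of $\Gamma$ with $y=sy_1>0$ we have
\[
\frac{\Phi}{y}\le c\min\{1,\,y_1^2(s-1)^2\}-q(s),\qquad q(s)=\log s-1+\frac1s,
\]
with $c$ independent of $y_1$. Choose $s_0>1$ such that $q\ge c$ on $[s_0,\infty)$. On $(0,s_0]$ we have $q(s)\ge c'(s-1)^2$ for some $c'>0$. Thus $\Phi\le0$ on $\cK'\cap\Gamma$ for all small $y_1$. By (MP), $\Phi\le0$ on $\cK'$.

On $\{y=y_1\}$ this inequality forces $\rho=\hat\rho(y_1)$, so the point lies on $\Gamma$. This holds for every small $y_1$. Hence $\cK\setminus\Gamma$ has no points near $\xi^*$, which contradicts $\xi^*\in\cK'$.
\end{proof}

The next theorem does not use (H2).

\begin{theorem}\label{th:uniq}
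Assume (H1) and (H3), and suppose that \eqref{pde} has a regular solution $\theta$. Then for every $x_0$ the game has exactly one equilibrium. It is given by $u_{i,t}=\hat u_i(t,X_t)$, where
\[
\hat u_i(t,x)=U_i\big(t,x,\theta,(m_j\Sigma^\theta)_j\big).
\]
\end{theorem}

\begin{proof}
By \eqref{reg}, the functions $\Sigma^\theta$, $\mu^\theta$ and $\hat u_i$ are uniformly Lipschitz in $x$. So the equation
\begin{equation}\label{closed}
dX=\mu^\theta(t,X)\,dt+\Sigma^\theta(t,X)\cdot dW,\qquad X_0=x_0,
\end{equation}
has a unique strong solution. By It\^o's formula, $p=\theta(t,X)$ and $k_i=m_i\Sigma^\theta$ solve \eqref{adj}. Proposition \ref{pr:char} shows that the feedback $\hat u$ yields an equilibrium.

Now let $(X,p,k)$ come from an arbitrary equilibrium, with $\mu,\Sigma$ as in \eqref{musig}. Put
\[
\xi_t=(X_t,p_t),\qquad \bar p_t=p_t-\theta(t,X_t).
\]
Let $t_1\le T$ be the smallest deterministic time such that $\bar p=0$ on $[t_1,T]$ a.s. Suppose that $t_1>0$.

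\emph{Step 1: comparison with the LQ game.} Put $P=p-MX$ and $Z_i=k_i-M_i\Sigma$. By \eqref{ric},
\[
dP_i=-\big\{A_iP_i+C_i\cdot Z_i+M_i[\mu-\kappa X+C_i\cdot(\Sigma-\Theta X)]+\tilde f_i\big\}dt+Z_i\cdot dW .
\]
By Lemma \ref{lm:alg} the drift is at most $c(1+|P|+|Z|)$ in norm, and $P_T=\tilde g(X_T)$ is bounded. It\^o's formula for $e^{c't}|P_t|^2$, with $c'$ large, gives
\[
|P_t|^2+\E_t\int_t^T|Z_s|^2ds\le c .
\]
So $\bar p=P-v(\cdot,X)$ is bounded. For $t\le t_1$, the same bound and Lemma \ref{lm:alg} give
\[
\big|P_t-\E_t[v(t_1,X_{t_1})]\big|\le c\sqrt{t_1-t},\qquad \E_t|X_{t_1}-X_t|^2\le c\big(1+(t_1-t)X_t^2\big).
\]
Now use \eqref{flat} for $\phi=\theta(t_1,\cdot)$, and the boundedness of $v_t$. We obtain
\begin{equation}\label{far}
|\bar p_t|\le c\big(\sqrt{t_1-t}+\jb{X_t}^{-1}\big),\qquad t\le t_1 .
\end{equation}

\emph{Step 2: the limit set satisfies (MP).} Let $\mathcal O$ be the closure of
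\[
\{(t,\xi):\ t<t_1,\ \xi\text{ belongs to the support of the law of }\xi_t\},
\]
and put $\cK=\{\xi:(t_1,\xi)\in\mathcal O\}$. By continuity of paths, a.s.\ $(t,\xi_t)\in\mathcal O$ for all $t\le t_1$. By Step 1, $p-M(t_1)x$ is bounded on $\cK$. Define $\Gamma$ and $\cC$ from $\phi=\theta(t_1,\cdot)$ and $S_i(t_1)$.

Suppose that $\Phi$ is $\cC$-convex at $\hat\xi\in\cK\setminus\Gamma$ and has a local maximum on $\cK$ there. After subtracting a small multiple of $|\xi-\hat\xi|^2$, we may assume that the maximum is strict. Take a small closed ball $\mathcal B$ centered at $\hat\xi$ and disjoint from $\Gamma$. We may choose it so that $\Phi$ is $\cC$-convex on $\mathcal B$ and $\Phi<\Phi(\hat\xi)$ on $\cK\cap\partial\mathcal B$. Since $\mathcal O$ is closed, there is $\eta>0$ such that
\[
\Phi(\xi)\le\Phi(\hat\xi)-\eta\qquad\text{whenever }(t,\xi)\in\mathcal O,\ \xi\in\partial\mathcal B,\ t\ge t_1-\eta .
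\]

While $\xi_t\in\mathcal B$, its volatility matrix $V=(\Sigma,k)$ lies within distance $c(1+(t_1-t)|V|)$ of $\cC$, by \eqref{musig}. Its drift is at most $c(1+|V|)$ in norm. So for $t$ close to $t_1$, the drift of $\Phi(\xi_t)$ is at least $c'|V|^2-c(1+|V|)$ with $c'>0$. This is bounded below by a constant.

Choose $s_n<t_1$ with $s_n\to t_1$ such that the events $E_n=\{|\xi_{s_n}-\hat\xi|<1/n\}$ have positive probability. Let $\varsigma_n$ be the first time after $s_n$ at which $\xi$ reaches $\partial\mathcal B$. Since $\xi_{t_1}\in\Gamma$, we have $\varsigma_n<t_1$ on $E_n$ for large $n$. Therefore
\[
\Phi(\hat\xi)-\eta\ge\E[\Phi(\xi_{\varsigma_n})\,|\,E_n]\ge\E[\Phi(\xi_{s_n})\,|\,E_n]-c(t_1-s_n)\longrightarrow\Phi(\hat\xi).
\]
This contradiction proves (MP).

\emph{Step 3: uniform smallness.} Lemma \ref{lm:rigid} gives $\cK\subset\Gamma$. It follows that
\begin{equation}\label{small}
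\lim_{t\uparrow t_1}\|\bar p_t\|_{L^\infty(\Omega)}=0 .
\end{equation}
Indeed, otherwise there are $s_n\uparrow t_1$ and points $(x_n,p^n)$ in the support of $\xi_{s_n}$ with $|p^n-\theta(s_n,x_n)|\ge\epsilon>0$. By \eqref{far} and Step 1 these points are bounded. Any limit point then lies in $\cK\setminus\Gamma$.

\emph{Step 4: conclusion.} Put $m=\theta_x(t,X_t)$ and $\bar k_i=k_i-m_i\Sigma$. By \eqref{key} and \eqref{musig},
\begin{equation}\label{diff}
|\Sigma-\Sigma^\theta|+|k_i-m_i\Sigma^\theta|+|\mu-\mu^\theta|\le c(|\bar p|+|\bar k|).
\end{equation}
It\^o's formula and \eqref{pde} give
\[
d\bar p_i=-\Big\{A_i\bar p_i+C_i\cdot(k_i-m_i\Sigma^\theta)+m_i(\mu-\mu^\theta)+\tfrac12\partial_{xx}\theta_i\big(|\Sigma|^2-|\Sigma^\theta|^2\big)\Big\}dt+\bar k_i\cdot dW .
\]
Both $\bar p$ and $(1+|\Sigma^\theta|)|\theta_{xx}|$ are bounded. So the drift is at most $c_1(|\bar p|+|\bar k|+|\bar k|^2)$ in norm. By \eqref{small} there is $t_2<t_1$ such that $4c_1|\bar p|\le1$ on $[t_2,t_1]$. For $t$ in this interval,
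\[
\E|\bar p_t|^2+\E\int_t^{t_1}|\bar k|^2ds\le\E\int_t^{t_1}\Big(2c_1|\bar p|^2+2c_1|\bar p||\bar k|+\tfrac12|\bar k|^2\Big)ds .
\]
The inequalities of Young and Gronwall yield $\bar p=0$ on $[t_2,t_1]$. This contradicts the choice of $t_1$.

Thus $t_1=0$, so $\bar p=0$ and $\bar k=0$. By \eqref{diff}, $X$ solves \eqref{closed} and $u_i=\hat u_i(\cdot,X)$.
\end{proof}

\subsection{Existence of the equilibrium}

We use three classical estimates, found in \cite{LSU,Lie}. In each of them, $a$ is measurable and lies between two positive constants, and $\cN$ is bounded.
\begin{itemize}
\item[(a)] Bounded weak solutions of $w_t+(aw_x+\cN)_x=0$ are H\"older continuous (De Giorgi--Nash).
\item[(b)] Bounded classical solutions of $v_t+av_{xx}+\cN=0$ are H\"older continuous (Krylov--Safonov).
\item[(c)] If $a$ and $\cN$ in (b) are H\"older continuous, then so are $v_t$ and $v_{xx}$ (Schauder).
\end{itemize}
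On a smaller cylinder, the H\"older norms are bounded in terms of the ellipticity constants, the supremum of the solution and the stated norms of $a$ and $\cN$. The bounds hold up to $t=T$ if the terminal value is smooth, and they then depend also on its $C^3$ norm.

\begin{theorem}\label{th:exist}
Under (H1)--(H3), the system \eqref{pde} has a regular solution.
\end{theorem}

\begin{proof}
In \eqref{fb} replace each $m_j$ by its positive part $m_j^+$, and write $\Sigma,\mu$ for the resulting functions. Then $a=\frac12|\Sigma|^2$ and $\cN$ are locally Lipschitz functions of $(t,x,v,w)$, defined everywhere. The vector $\Sigma$ is the diffusion produced by the controls $U_j$ with $k_j=m_j^+\Sigma$. So (H2) gives $a\ge\delta^2/2$.

Apply Lemma \ref{lm:alg} with $P=v$ and $Z_j=(m_j^+-M_j)\Sigma$. Since $|m_j^+-M_j|\le|w|$, we get
\begin{gather}
|\Sigma-\Theta x|+|\mu-\kappa x|\le c\,(1+|v|+|\Sigma||w|),\label{lin}\\
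\big|\cN-\mu w-\mathcal A(t)v-e(t,x,v)\big|\le c\,|\Sigma||w|.\label{struct}
\end{gather}
Here $\mathcal A$ is a smooth matrix function. The term $e$ is a linear combination of $b$, $\sigma$, $\tilde f(t,x)$ and $\tilde F(x,M_0x+v_0)$, with smooth coefficients, so it is bounded. Since $\min M_0>0$, (H1) provides continuous functions $e^\pm(t)$ such that, for $v$ in a bounded set,
\begin{equation}\label{etail}
|e(t,x,v)-e^\pm(t)|\le c_n\jb{x}^{-n}\qquad\text{for }\pm x\ge0\text{ and every }n.
\end{equation}

We also need a better bound on $\mu$ for large $w$. From $\cS(m^+)\Sigma=\Sigma_\circ$ we obtain
\[
|\Sigma|^2+\sum_jm_j^+\,S_j\Sigma\cdot\Sigma\le|\Sigma_\circ|^2 .
\]
Hence $|D_j^\top\Sigma|\le c|\Sigma_\circ|(1+m_j^+)^{-1/2}$. Moreover $|m_j^+-M_j|\le\min\{|w|,c(1+m_j^+)\}$. So $|D_j^\top Z_j|\le c|\Sigma_\circ||w|^{1/2}$, and Lemma \ref{lm:alg} gives
\begin{equation}\label{sqrt}
|\mu-\kappa x|\le c\,\big(1+|v|+|\Sigma_\circ||w|^{1/2}\big).
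\end{equation}

Fix a smooth function $\eta$ with $0\le\eta\le1$, supported in $(-1,1)$ and equal to $1$ near $0$. Put
\[
\tilde g^\ell(x)=\tilde g(0)+\int_0^x\eta(y/\ell)\tilde g'(y)\,dy .
\]
For $\ell\ge2$ and $\tau\in[0,1]$, consider on $[0,T]\times[-\ell,\ell]$ the problem
\begin{equation}\label{trunc}
v_t+av_{xx}+\tau\cN=0,\qquad v_x(t,\pm\ell)=0,\qquad v(T,\cdot)=\tau\tilde g^\ell .
\end{equation}
In Steps 1--3, $v$ is a solution of class $C^{1,2}$ on the closed rectangle. The constants there do not depend on $v$, $\ell$ or $\tau$.

\emph{Step 1: a bound for $v$.} Put $\cL=\partial_t+a\partial_{xx}+\tau\mu\partial_x$. Suppose that a vector function $z$ satisfies
\begin{equation}\label{mp}
|\cL z|\le c\,(1+|z|+|\Sigma||z_x|),\qquad z_x(t,\pm\ell)=0,\qquad |z(T,\cdot)|\le c .
\end{equation}
Then
\[
\cL|z|^2=2z\cdot\cL z+|\Sigma|^2|z_x|^2\ge-c'(1+|z|^2).
\]
So $\cL$ applied to $e^{(c'+1)t}(1+|z|^2)$ is positive, and this function has no maximum with $t<T$. This includes the points $x=\pm\ell$, since its first space derivative vanishes there. Hence $|z|$ is bounded by a constant.

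By \eqref{struct}, $z=v$ satisfies \eqref{mp}. Consequently
\[
|v|\le c,\qquad |\Sigma|\le|\Sigma_\circ|\le c\jb{x},\qquad |\mu|\le c\,(\jb{x}+|\Sigma||w|).
\]

\emph{Step 2: decay at infinity.} Let $v^\pm(t)$ solve
\[
\dot v^\pm+\tau(\mathcal Av^\pm+e^\pm)=0,\qquad v^\pm(T)=\tau\tilde g^\ell(\pm\ell).
\]
Using a fixed smooth partition of unity, form $v^\infty(t,x)$ with $v^\infty=v^\pm$ for $\pm x\ge1$. By \eqref{struct}, \eqref{etail} and Step 1, for each $n\ge2$,
\[
|\cL(v-v^\infty)|\le c_n\big(\jb{x}^{-n}+|v-v^\infty|+|\Sigma||w|\big).
\]
Fix $n$; the constants may now depend on it. Put
\[
\omega(x)=\Big\langle \ell\sin\frac{\pi x}{2\ell}\Big\rangle^n,\qquad z=\omega\,(v-v^\infty).
\]
The weight $\omega$ is comparable to $\jb{x}^n$. It satisfies $\jb{x}|\omega'|+\jb{x}^2|\omega''|\le c\omega$ and $\omega'(\pm\ell)=0$. We have
\begin{equation}\label{omw}
\omega|w|\le|z_x|+c\,(1+|z|)\jb{x}^{-1}
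\end{equation}
and
\[
\cL z=\omega\cL(v-v^\infty)+2a\omega'(w-v^\infty_x)+(a\omega''+\tau\mu\omega')(v-v^\infty).
\]
The bounds of Step 1 give $|\cL z|\le c(1+|z|+\omega|\Sigma||w|)$. By \eqref{omw}, $z$ satisfies \eqref{mp}. So there is $c_0\ge1$ with $|z|\le c_0$. By (H1) we may also assume that $|z_x(T,\cdot)|\le c_0$.

\emph{Step 3: the gradient bound.} Put $H=1+\max|z_x|$. By \eqref{omw}, $\jb{x}^2|w|\le cH$. Then \eqref{sqrt} gives $|\mu-\kappa x|\le cH^{1/2}$. Since $|\Sigma|\ge\delta$, it follows from \eqref{mp} that
\begin{equation}\label{kr}
|z_t+az_{xx}+\tau\kappa xz_x|\le a\,\Xi,\qquad \Xi=c_2H^{3/2}.
\end{equation}
We take $c_2$ so large that $c_2\ge c_0$ and $c_2\delta^2>2c_0\max|\kappa|$. Define
\[
r_0=\sqrt{2c_0/\Xi},\qquad \varphi(r)=\Xi\,(2r_0r-r^2),\quad 0\le r\le r_0 .
\]
Then $\varphi(r_0)=2c_0$, $\varphi(r)\ge c_0r$ and $0\le r\varphi'(r)\le2c_0$.

Let $\zeta$ be one of the scalar functions $\pm z_i$, and consider
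\[
\Delta(t,x,y)=\zeta(t,x)-\zeta(t,y)-\varphi(x-y),\qquad -\ell\le y\le x\le\ell,\quad x-y\le r_0 .
\]
It is nonpositive when $t=T$, when $x=y$, and when $x-y=r_0$. Suppose that it has a positive maximum. There $\varphi'(x-y)>0$, so the Neumann condition excludes $x=\ell$ and $y=-\ell$. At the maximum, therefore,
\[
\zeta_x(t,x)=\zeta_x(t,y)=\varphi'(x-y),\qquad \zeta_{xx}(t,x)\le-2\Xi,\qquad \zeta_{xx}(t,y)\ge2\Xi .
\]
By \eqref{kr},
\[
0\ge\Delta_t\ge\Xi\,[a(t,x)+a(t,y)]-|\kappa|(x-y)\varphi'(x-y)\ge\Xi\delta^2-2c_0|\kappa|>0,
\]
which is impossible. So $\Delta\le0$, and $|\zeta_x|\le\varphi'(0)=2\sqrt{2c_0\Xi}$. This gives $H\le cH^{3/4}$, so $H\le c$. In view of \eqref{omw}, \eqref{lin} and \eqref{struct}, we have proved
\begin{equation}\label{grad}
|w|\le c_n\jb{x}^{-n}\ \text{ for every }n,\qquad |\cN|+|\Sigma-\Theta x|\le c .
\end{equation}

\emph{Step 4: construction of a solution.} Fix $\ell$. Let $\mathcal X$ be the Banach space of functions $v$ on the rectangle such that $v$ and $v_x$ belong to the parabolic H\"older space $C^{1/4,1/2}$. For $\bar v\in\mathcal X$, let $\mathcal T\bar v$ solve the linear problem obtained from \eqref{trunc} by taking $\tau=1$ and evaluating $a,\cN$ at $(\bar v,\bar v_x)$. The terminal value is compatible with the boundary condition. By Schauder theory for the Neumann problem \cite[Chapter IV]{LSU}, $\mathcal T$ is a continuous compact map of $\mathcal X$ into itself.

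If $v=\tau\mathcal Tv$, then $v$ solves \eqref{trunc}. Extend $v$, $a$ and $\cN$ by even reflection across $x=\pm\ell$. Then $w$ is a weak solution of
\[
w_t+(aw_x+\tau\cN)_x=0 .
\]
By \eqref{grad}, estimates (a) and (b) bound $w$ and $v$ in a H\"older norm. Hence $a$ and $\cN$ are bounded in that norm, and (c) bounds $v$ in $\mathcal X$, uniformly in $\tau$. Schaefer's fixed point theorem now gives a solution $v^\ell$ of \eqref{trunc} with $\tau=1$.

For $i\ge1$, the function $m_i=M_i+\partial_xv_i^\ell$ is a weak solution of
\[
\partial_tm_i+\big(a\,\partial_xm_i+(\mu+C\cdot\Sigma)m_i\big)_x+Am_i=-\partial_{xx}f_i\le0 .
\]
It equals $M_i\ge0$ at $x=\pm\ell$. Its terminal value is a convex combination of $G_i$ and $g_i''$. The weak maximum principle gives $m_i\ge0$, so the positive parts may be removed.

On compact sets, estimates (a)--(c) are uniform in $\ell$. A subsequence of $v^\ell$ therefore converges locally in $C^{1,2}$ to a solution $v$ of \eqref{veq} on $[0,T]\times\R$. This solution is bounded and satisfies \eqref{grad}, and $M+v_x$ is admissible.

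\emph{Step 5: decay of $v_{xx}$.} By (H2) and \eqref{grad}, both $|\Sigma|$ and $|\Sigma_\circ|$ are comparable to $1+|\Theta x|$. Fix $(\bar t,\bar x)$, and put
\[
r=\jb{\bar x}^{-1},\qquad \varrho=1+|\Theta(\bar t)\bar x|,\qquad t=\bar t+r^2s,\qquad x=\bar x+r\varrho y .
\]
Consider the cylinder $0\le s\le2$, $|y|\le2$, $t\le T$. We have $r\le r\varrho\le c$, and $\Theta(t)x$ varies by at most a constant on this cylinder. So $\hat a=a/\varrho^2$ lies between two positive constants independent of $(\bar t,\bar x)$. As functions of $(s,y)$, $v$ and $w$ satisfy
\[
v_s+\hat av_{yy}+r^2\cN=0,\qquad w_s+\big(\hat aw_y+r\varrho^{-1}\cN\big)_y=0 .
\]
By (a) and (b), they have uniformly bounded H\"older norms on a smaller cylinder, with an exponent $\gamma\in(0,1)$.

The same then holds for $\Sigma/\varrho=\cS(m)^{-1}\Sigma_\circ/\varrho$, and so for $\hat a$. It also holds for $r^2\cN$, because the Lipschitz constant of $\cN$ in $(t,x,v,w)$ is $O(1/r)$ on the relevant set. By (c), the $\gamma$-H\"older seminorm of $v_{xx}(\bar t,\cdot)$ on $[\bar x-r,\bar x+r]$ is at most $cr^{-3}$. The mean value theorem and \eqref{grad} now give
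\[
|v_{xx}(\bar t,\bar x)|\le c_n\epsilon^{-1}r^n+cr^{-3}\epsilon^\gamma,\qquad 0<\epsilon\le r .
\]
Take $\epsilon=r^{5/\gamma}$ and $n\ge2+5/\gamma$. Then $|v_{xx}(\bar t,\bar x)|\le cr^2$, which completes the proof of \eqref{reg}.
\end{proof}

Next we give conditions under which (H3) is automatic.

\begin{proposition}\label{pr:ric}
Hypothesis (H3) holds, whatever the horizon, in each of the following cases.
\begin{itemize}
\item[(i)] $h_1=\dots=h_N=0$. The dynamics, the $\lambda_i$ and the nonnegative $Q_i,G_i$ are arbitrary.
\item[(ii)] $C=0$, the matrix $(D_1,\dots,D_N)$ has constant rank, and $B_i=D_i^\top\vartheta$ for all $i$ with one bounded function $\vartheta$. All $G_i$ are positive, and $Q_1,\dots,Q_N$ are either all strictly positive or all zero. The $h_i$ and $\lambda_i$ are arbitrary.
\end{itemize}
\end{proposition}

\begin{proof}
The local solution of \eqref{ric} has nonnegative components, so it suffices to bound it from above. For this it is enough to bound $\kappa$ and $\kappa+C\cdot\Theta$ from above.

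(i) Here $\alpha_i=-M_iR_i^{-1}(B_i+D_i^\top\Theta)+\psi\lambda_iR_i^{-1}B_i$. Therefore
\[
\kappa-A+\Theta\cdot(\Theta-C)=\sum_i(B_i+D_i^\top\Theta)\cdot\alpha_i\le c\,(1+|\Theta|).
\]
So $\kappa\le c(1+|\Theta|)-|\Theta|^2$, and both bounds follow.

(ii) Since $C=0$, for $i\ge1$ we have
\[
M_i=\psi M_0\Big(G_i+\int_t^T\frac{Q_i}{\psi M_0}\,ds\Big).
\]
Hence $M_0,\dots,M_N\le c\underline M$, where $\underline M=\min_{i\ge1}M_i$. In particular $|\pi_i|\le c(1+\underline M)$. The vectors $\beta_i=S_i\vartheta$ lie in the range of $\sum_jS_j$. This range is invariant under $\cS(M)$. By the rank condition, $\cS(M)\succeq(1+c'\underline M)I$ on it, with $c'>0$. So $\Theta$ is bounded, and so is $\kappa=A+\vartheta\cdot\Theta$.
\end{proof}

In case (i) the game may still depend on $\E_t[X_T]$ through $\tilde F_i$, with arbitrary strength. In case (ii), $X$ is a joint account in a market with risk premium $\vartheta$, and (H2) says that some background risk cannot be hedged. The choice $h_i=G_i$ makes the leading terminal cost a conditional variance.

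We can now state the main result.

\begin{theorem}\label{th:main}
In the setting of Section 2, assume (H1)--(H3). Then for every $x_0\in\R$ the game \eqref{state}--\eqref{cost} has exactly one equilibrium in $L^2_{\mathcal F}(0,T;\R^l)^N$. It has the form $u_{i,t}=\hat u_i(t,X_t)$. The function $\hat u_i$ does not depend on $x_0$, is uniformly Lipschitz in $x$, and differs from the LQ feedback $\alpha_i(t)x$ by a bounded function. In the two cases of Proposition \ref{pr:ric}, these conclusions hold on every horizon under (H1) and (H2) alone.
\end{theorem}

\begin{proof}
Combine Theorems \ref{th:uniq} and \ref{th:exist} with Proposition \ref{pr:ric}. The bound on $\hat u_i-\alpha_ix$ follows from Lemma \ref{lm:alg}, since $P=v$ and $Z_j=w_j\Sigma^\theta$ are bounded.
\end{proof}

\section{The role of the assumptions}

Two elementary examples show that neither (H2) nor (H3) can simply be dropped. In both we take $N=l=d=T=1$, $R_1=1$ and $f_1=g_1=0$.

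First let $dX=u\,dt$, $x_0=0$ and $F_1=2\log\cosh y$. Only (H2) fails. By Proposition \ref{pr:char}, each of the three roots of $u=2\tanh u$ is a constant equilibrium.

Next let $dX=u\,dt+dW$ and $F_1=y^2/2$. Only (H3) fails. An equilibrium satisfies $u_t=\E_t[X_1]$, so $\E[X_1]=x_0+\E[X_1]$. Hence there is none if $x_0\ne0$.

The role of (H1) in uniqueness is less evident. Let $W=(W^0,W^1,W^2)$, and consider the two-player game
\begin{equation}\label{exgame}
dX=u_1\,dW^1+u_2\,dW^2,\qquad J_i=\E_t\Big[\frac12\int_t^Tu_{i,s}^2\,ds+g_i(X_T)\Big],\quad i=1,2 .
\end{equation}
Hypothesis (H2) fails here, but \eqref{pde} has the smooth solution $\theta_i(t,x)=g_i'(x)$. If $g_1,g_2$ satisfy (H1), this solution is regular; the decay of $\tilde g''$ follows from (H1) by interpolation. Theorem \ref{th:uniq} then shows that $u=0$ is the only equilibrium. With a single player, convexity alone would give the same conclusion. With two players it does not. The construction below is in the spirit of the staircase laminates of \cite{AFS}.

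\begin{theorem}\label{th:ex}
There are smooth functions $g_1,g_2$ with $0<c^{-1}\le g_i''\le c$ and bounded higher derivatives such that, for every $T>0$, the game \eqref{exgame} with $x_0=4$ has a continuum of equilibria in $L^2_{\mathcal F}(0,T;\R)^2$.
\end{theorem}

\begin{proof}
Define $(y_n)_{n\in\mathbb Z}$ by
\[
y_0=4,\qquad y_1=16,\qquad y_2=113,\qquad y_{n+3}=8y_n .
\]
Then $0<y_n<y_{n+2}$ for all $n$, and
\begin{equation}\label{mean}
\frac45\sum_{n\ge0}\Big(-\frac15\Big)^ny_n=\frac45\cdot\frac{4-16/5+113/25}{1+8/125}=4=y_0 .
\end{equation}
For $n\ge0$ define $z_n\in\R^3$ by $z_n^j=(-1)^ny_{n-j}$, $j=0,1,2$. In every coordinate,
\[
\dots<z_5<z_3<z_1<z_0<z_2<z_4<\cdots .
\]
Since $z_{n+3}=-8z_n$, the differences between neighbors in this chain have only finitely many directions. Their coordinates are bounded away from zero. So for large $L$ we can choose $g_1,g_2$, with the stated smoothness and bounds, such that
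\begin{equation}\label{interp}
g_i'(z_n^0)=Lz_n^i-z_n^0,\qquad n\ge0,\quad i=1,2 .
\end{equation}

Fix times $0=s_0<s_1<s_2<\cdots$ increasing to $T$. Let $j(n)\in\{0,1,2\}$ be the residue of $n$ modulo $3$. Let $E_n$ be an event of probability $4/5$ determined by $W^{j(n)}_{s_{n+1}}-W^{j(n)}_{s_n}$, and let $\mathsf n$ be the first $n$ for which $E_n$ occurs. Then $\mathbb P(\mathsf n=n)=\frac45\,5^{-n}$ and $|z_n|\le c2^n$. Hence $z_{\mathsf n}$ is square integrable. Put
\[
\xi_t=\E_t[z_{\mathsf n}],\qquad \bar z_n=\E[z_{\mathsf n}\,|\,\mathsf n\ge n]=\tfrac45z_n+\tfrac15\bar z_{n+1}.
\]
By \eqref{mean} and the relation $y_{n+3}=8y_n$, the points $\bar z_n$ and $z_n$ have the same coordinate $j(n)$. Therefore so does $\bar z_{n+1}$.

For $t\in[s_n,s_{n+1}]$,
\[
\xi_t=z_{\mathsf n}{\bf 1}_{\{\mathsf n<n\}}+\big[\bar z_{n+1}+\mathbb P(E_n|\mathcal F_t)(z_n-\bar z_{n+1})\big]{\bf 1}_{\{\mathsf n\ge n\}} .
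\]
On this interval $\xi$ is driven by $W^{j(n)}$ alone, and $\xi^{j(n)}$ is constant. So for each $j$, the martingale $\xi^j$ has no $dW^j$ term on $[0,T]$.

Set $X=\xi^0$. Then $X_0=4$ and $dX=u_1dW^1+u_2dW^2$ with square-integrable $u_1,u_2$. By \eqref{interp}, the solutions of \eqref{adj} for $i=1,2$ are $p_i=L\xi^i-X$. The $dW^i$ coefficient of $p_i$ is therefore $-u_i$. This is exactly the condition of Proposition \ref{pr:char}, so $(u_1,u_2)$ is an equilibrium.

Finally, take each $E_n$ to be the event that the increment exceeds a suitable level. The state is constant on $[0,s_1]$. It is nonconstant on $[s_1,s_1+\epsilon]$ with positive probability for every $\epsilon>0$, because $z_1^0=-16\ne4=\bar z_1^0$. Different values of $s_1$ thus give different equilibria.
\end{proof}

\end{document}
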